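# A Short Analysis of Balancing Policies for Stochastic Inventory Control Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Levi, Pál, Roundy and Shmoys that the dual-balancing policy is a 2-approximation for the periodic-review stochastic inventory control problem with correlated, non-stationary demands. The original proof matches individual units of supply and divides the cost of an optimal policy among the orders of the balancing policy. We instead apply one telescoping identity to the pointwise minimum of the two cumulative supply paths. The same few lines cover fractional orders, randomized integer orders and non-crossing stochastic lead times.

The proof applies directly when the discounted per-unit ordering costs are non-increasing. For general non-speculative costs and a fixed lead time, it applies after the standard cost transformation. An example shows that the guarantee can fail if this transformation is omitted. We also shorten the proof of the factor 3 for stochastic lot-sizing in its original setting, which has a constant fixed cost, no lead time, and current demand known before ordering.

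## 1 Introduction

In this paper we revisit the worst-case analysis of balancing policies for a single item with backlogged demand. When demands are correlated over time, the state of the natural dynamic program includes the information observed so far, and the program is usually too large to solve. Levi, Pál, Roundy and Shmoys [5] avoided it with the *dual-balancing policy*. Each order is chosen so that its expected lifetime ordering and holding cost equals the expected backlogging cost in the period in which it arrives. Their main theorem bounds the expected cost of this policy by twice the optimum. The method was later extended to lost sales [4] and to capacities [6]; see [3] for a tutorial.

The shortest earlier proof that we know is the original one. It numbers the units of supply and demand and matches them, following Muharremoglu and Tsitsiklis [7]. It then splits the periods into two random sets, according to which policy has more inventory. In the periods in which the optimal policy is ahead, it traces the units just ordered by the balancing policy back to the orders of the optimal policy. It compares what these units cost under the two policies, and checks that no cost is charged twice. For integer orders, the argument is revisited along each branch of a tree of coin flips.

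Other techniques have been developed for related results. Truong [8] analyzes a different policy, based on look-ahead optimization. For perishable goods, Chao, Gong, Shi and Zhang [1] replace unit matching by algebraic arguments, while Zhang, Ayer and White [9] use an auxiliary policy and a dynamic matching.

Our proof rests on two observations.

*Cumulative supply.* Describe a policy by the total supply it has acquired up to each period. Marginal cost accounting is then a telescoping sum, valid for every non-decreasing sequence.

*The minimum of two paths.* The sum can therefore be applied to the pointwise minimum of the balancing policy and a competing policy. Whenever the competitor is ahead, this minimum has at least the marginal cost of the balancing policy *in the same period*. Its total ordering and holding cost is at most that of the competitor.

Thus the identity that evaluates the balancing policy also gives the lower bound. There is no matching, no tracing of units to earlier periods, no lemma against double charging, and no second argument for integer orders.

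The policies, marginal cost accounting, and the step of conditioning on which policy is ahead are all due to [5], which also uses the cost transformation. A coordinatewise minimum with a competing solution appears in the potential-function analysis of greedy covering by Koufogiannakis and Young [2]. We have not seen it used in the analysis of dual-balancing.

One qualification concerns the statement itself. The manuscript version of [5], whose numbering we follow, states its Theorems 4.4 and 4.5 for the untransformed policy and all non-speculative costs. We prove these theorems for the untransformed policy when ordering costs are non-increasing, and for the transformed policy in general. Section 4.5 shows that the untransformed policy has no constant guarantee when ordering costs may rise, so this correction is necessary.

Section 2 defines the model, and Section 3 gives the telescoping identity. Section 4 proves the guarantee of 2. Section 5, which is independent of that proof, treats lot-sizing.

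## 2 The Periodic-Review Stochastic Inventory Control Problem

There are $T$ periods, with non-negative demands $D_1,\dots,D_T$ of finite mean and arbitrary joint distribution. We write $D_{[s,t]}=D_s+\dots+D_t$. The information available at the start of period $t$ is a $\sigma$-field $\mathcal F_t$. It grows with $t$ and includes all past demands. Ordering decisions affect neither the demands nor the information about them.

In period $t$, each unit ordered costs $c_t$, each unit left in stock costs $h_t$, and each backlogged unit costs $p_t$. These parameters are non-negative and include any discounting. An order arrives after $L$ periods, so only periods $1,\dots,n$ are useful for ordering, where $n:=T-L$. We set $c_{n+1}:=0$.

Let $s_0$ be the initial inventory position, that is, net inventory plus outstanding orders. A *supply path* is a sequence
$$s_0=P_0\le P_1\le\dots\le P_n,$$
where $Q_t=P_t-P_{t-1}$ is the order in period $t$. A *policy* is a random supply path in which $P_t$ is $\mathcal F_t$-measurable. If a competing policy uses private randomness, we include it in $\mathcal F_1$. In the *fractional model*, orders are real numbers. In the *integer model*, $s_0$, the demands and the orders are integers.

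Put $\Delta_t:=D_{[1,t+L]}$. The net inventory at the end of period $t+L$ is $P_t-\Delta_t$. For $y\ge s_0$, define the random functions
$$
\begin{aligned}
g_t(y)&:=(c_t-c_{t+1})(y-s_0)+h_{t+L}\big[(y-\Delta_t)^+-(s_0-\Delta_t)^+\big],\\
b_t(y)&:=p_{t+L}(\Delta_t-y)^+ .
\end{aligned}
$$
Since $\sum_t c_tQ_t=\sum_t(c_t-c_{t+1})(P_t-s_0)$, the cost of $P$ is
$$\mathcal C(P)=\sum_{t=1}^n\big[g_t(P_t)+b_t(P_t)\big].\tag{1}$$
Here we omit the holding and backlogging costs of the first $L$ periods, and the later holding cost of the initial supply. These costs are non-negative and common to all policies, so restoring them preserves any approximation guarantee.

We call the costs *monotone* if every $g_t$ is non-decreasing with $g_t(s_0)=0$, and every $b_t$ is non-increasing and non-negative. This holds whenever $c_1\ge\dots\ge c_n$, and in particular when ordering costs are zero, constant, or constant before discounting.

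## 3 Marginal Cost Accounting

For a supply path $P$, the *marginal cost* of the order in period $t$ is
$$H_t(P):=\sum_{j=t}^n\big[g_j(P_t)-g_j(P_{t-1})\big].$$
This is the quantity introduced in [5]. Indeed, $(q-d)^+-(-d)^+=(q-d^+)^+$ for $q\ge0$, so
$$H_t(P)=c_tQ_t+\sum_{j=t+L}^T h_j\big(Q_t-(D_{[t,j]}-X_t)^+\big)^+,$$
where $X_t=P_{t-1}-D_{[1,t-1]}$ is the inventory position before ordering.

Exchanging the order of summation and using $g_j(s_0)=0$, we obtain, for every supply path,
$$\sum_{t=1}^n H_t(P)=\sum_{j=1}^n\sum_{t=1}^j\big[g_j(P_t)-g_j(P_{t-1})\big]=\sum_{j=1}^n g_j(P_j).\tag{2}$$

## 4 Dual-Balancing Policy

### 4.1 The Algorithm

Let $B$ denote the supply path of the dual-balancing policy. In period $t$, consider the following functions of $y\ge B_{t-1}$:
$$l_t(y):=E\Big[\sum_{j=t}^n\big(g_j(y)-g_j(B_{t-1})\big)\,\Big|\,\mathcal F_t\Big],\qquad m_t(y):=E[b_t(y)\mid\mathcal F_t].$$
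The policy finds an $\mathcal F_t$-measurable level $\beta_t$ with $l_t(\beta_t)=m_t(\beta_t)$, for example the smallest such level. Let $Z_t$ be the common value.

Both functions are continuous, $l_t(B_{t-1})=0$, and $m_t$ is non-negative and non-increasing. Hence $\beta_t$ exists if $l_t(y)\to\infty$. This is taken for granted in [5], and it holds unless $c_t=h_{t+L}=\dots=h_T=0$. Our results apply whenever the balancing levels exist, that is, whenever the policy is defined.

In the fractional model, $B_t:=\beta_t$. In the integer model, a fresh independent coin selects $B_t\in\{\lfloor\beta_t\rfloor,\lceil\beta_t\rceil\}$ with mean $\beta_t$. The outcome of this coin is recorded in $\mathcal F_{t+1}$. With integer data, $l_t$ and $m_t$ are linear between consecutive integers. Therefore, in both models,
$$E[H_t(B)\mid\mathcal F_t]=E[b_t(B_t)\mid\mathcal F_t]=Z_t.\tag{3}$$

### 4.2 Analysis

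**Theorem 4.1** *Suppose that the costs are monotone, as they are when $c_1\ge\dots\ge c_n$. Then, in both the fractional and the integer model, $E[\mathcal C(B)]\le 2E[\mathcal C(P)]$ for every policy $P$.*

**Proof:** Let $M_t:=\min\{B_t,P_t\}$. This is a supply path, so $H_t(M)\ge0$. In each period $t$, one of the following holds.

- If $P_t\ge\beta_t$, then $P_t\ge B_t$. Hence $M_t=B_t$ and $M_{t-1}\le B_{t-1}$, so $H_t(M)\ge H_t(B)$.
- If $P_t<\beta_t$, then $P_t\le B_t$, so $b_t(P_t)\ge b_t(B_t)$.

(In the integer model, rounding $\beta_t$ cannot carry it past the integer $P_t$.) Since $\mathcal F_t$ determines which case occurs, (3) gives $E[H_t(M)+b_t(P_t)\mid\mathcal F_t]\ge Z_t$. Now apply (2) to $B$ and to $M$, and use $M_t\le P_t$:
$$
\begin{aligned}
E[\mathcal C(B)]=2\sum_t E[Z_t]&\le 2\sum_t E\big[H_t(M)+b_t(P_t)\big]\\
&=2\sum_t E\big[g_t(M_t)+b_t(P_t)\big]\le 2E[\mathcal C(P)].\qquad\blacksquare
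\end{aligned}
$$

The next two subsections only verify that other versions of the model have monotone costs.

### 4.3 Stochastic Lead Times

Suppose that the order of period $t$ arrives in a random period $a_t\ge t$ that does not depend on the policy. Suppose also that no order overtakes an earlier one, including those outstanding at the start. Take $n=T$ and $a_{T+1}=\infty$, and let $\mathcal A_t:=\{j\le T: a_t\le j<a_{t+1}\}$. As in [5], the policy balances the marginal cost of order $t$ against the backlogging cost over $\mathcal A_t$.

**Corollary 4.2** *With non-crossing stochastic lead times and non-increasing ordering costs, the dual-balancing policy is a 2-approximation in both models.*

**Proof:** The net inventory at the end of a period $j\in\mathcal A_t$ is $P_t-D_{[1,j]}$. Before period $a_1$, it is the same for all policies. So (1) holds with
$$
\begin{aligned}
g_t(y)&=(c_t-c_{t+1})(y-s_0)+\sum_{j\in\mathcal A_t}h_j\big[(y-D_{[1,j]})^+-(s_0-D_{[1,j]})^+\big],\\
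b_t(y)&=\sum_{j\in\mathcal A_t}p_j(D_{[1,j]}-y)^+ .
\end{aligned}
$$
These costs are monotone, and Theorem 4.1 applies. ■

### 4.4 General Ordering Costs

We return to a fixed lead time. Put $\gamma_t:=c_t-c_{t+1}$, and call the costs *non-speculative* if
$$-h_{t+L}\le\gamma_t\le p_{t+L}\qquad(t=1,\dots,n).\tag{4}$$
The transformation of [5, Section 4.5] replaces the parameters by
$$\hat c_t:=0,\qquad \hat h_{t+L}:=h_{t+L}+\gamma_t,\qquad \hat p_{t+L}:=p_{t+L}-\gamma_t .$$
Let $\hat B$ be the dual-balancing policy for these parameters. Put $u_0:=0$ and $u_t:=(\Delta_t-s_0)^+$, and let
$$R:=\sum_{t=1}^n c_t(u_t-u_{t-1})\ge0 .$$
This is the cost of buying every needed unit just in time.

**Corollary 4.3** *Under (4), in both models and for every policy $P$,*
$$E[\mathcal C(\hat B)]\le 2E[\mathcal C(P)]-E[R]\le 2E[\mathcal C(P)].$$

**Proof:** The identity $x=x^+-(-x)^+$ gives $g_t(y)+b_t(y)=\hat g_t(y)+\hat b_t(y)+\gamma_tu_t$. Also $\sum_t\gamma_tu_t=R$. Hence the transformed cost of every supply path is its original cost minus $R$. The transformed costs are monotone by (4), so Theorem 4.1 gives $E[\mathcal C(\hat B)-R]\le2E[\mathcal C(P)-R]$. ■

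For $L=0$ and $s_0=0$ we have $R=\sum_tc_tD_t$, which recovers the improved bound of [5, Section 4.5].

*Remark.* For $L>0$, the version of (4) in [5] uses the actual price of period $n+1$ in place of $c_{n+1}=0$. It therefore permits $c_n>p_T$. A preprocessing step covers these instances too.

Let $\pi_t:=p_{t+L}+\dots+p_T$, with $\pi_{n+1}=0$, and let $c'_t:=\min\{c_t,\pi_t\}$. The bounds (4) on consecutive differences hold for the actual prices and for $\pi$. They therefore hold for $c'$, and $c'_{n+1}=0$. Simulate $\hat B$ for the prices $c'$, but skip its orders in periods with $c_t>\pi_t$. A skipped unit adds no holding cost and at most $\pi_t=c'_t$ backlogging cost, so the true cost is at most the simulated cost. Since $c'\le c$, the guarantee of 2 follows.

### 4.5 Rising Ordering Costs - Bad Example

We now show that (4) does not suffice for the untransformed policy. Let $T=2$, $L=0$, $s_0=0$ and $k\ge1$, and set
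$$c_1=p_1=1,\qquad h_1=c_2=h_2=p_2=k.$$
These parameters satisfy (4). Let $D_1$ and $D_2$ be independent and uniform on $[1,1+1/k]$ and $[0,1/k]$, respectively.

For $y\le1$ we have $l_1(y)=y$ and $m_1(y)=E[D_1]-y$. Thus $B_1=E[D_1]/2\le3/4$. In period 2, each missing unit costs $k$, whether it is ordered or backlogged. Hence $\mathcal C(B)\ge k/4$. On the other hand, ordering one unit in period 1 and nothing in period 2 costs at most $1+1/k+2\le4$. The ratio is at least $k/16$, which is unbounded.

The step that fails in [5, Lemma 4.3] is the claim that a unit ordered earlier incurs at least as much ordering and holding cost. A unit that is consumed on arrival pays no holding cost to offset its lower price. The transformed policy is not affected by this example.

## 5 The Stochastic Lot-Sizing Problem

We adopt the setting of [5, Section 6]. Every positive order incurs a fixed cost $K>0$, which is added to (1). We have $L=0$ and $c_t=0$, there is no discounting, and $D_t$ is $\mathcal F_t$-measurable.

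The original analysis bounds the optimum from below by $K$ times the expected number of orders of the policy. It then compares the two policies a second time, to bound the difference of their costs. We keep the two cases of the first comparison [5, Lemma 6.1], but include in the lower bound the backlog that follows the last order. The second comparison is then unnecessary.

### 5.1 The Triple-Balancing Policy

In this section $B$ denotes the following policy of [5]. Let $\tau$ be the period of its latest order before $t$, or $0$ if there is none.

**Rule 1:** Order in period $t$ exactly when $\sum_{j=\tau+1}^t b_j(B_\tau)>K$.

**Rule 2:** When ordering in a period $t<T$, let $B_t$ be the largest level $y$ with $l_t(y)\le K$, where $y$ is an integer in the integer model. When ordering in period $T$, let $B_T=\Delta_T$.

As in [5], the largest level is assumed to exist; $h_T>0$ is sufficient. Let $\delta=0$ in the fractional model and $\delta=1$ in the integer model. By maximality, and by continuity when $\delta=0$, every order in a period $t<T$ satisfies
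$$l_t(B_t+\delta)\ge K.\tag{5}$$
If an order is placed in period $t$, then the last term of the sum in Rule 1 is positive, so $\Delta_t>B_{t-1}$. Since $\Delta_j\ge\Delta_t$ for $j\ge t$, it follows that
$$g_j(B_{t-1})=g_j(B_{t-1}+\delta)=g_j(\Delta_t)=0\qquad(j\ge t).\tag{6}$$
In particular $l_t(\Delta_t)=0$. Hence $B_t\ge\Delta_t$, and an ordering period ends without backlog.

### 5.2 Analysis

Let $\tau_1<\dots<\tau_N$ be the ordering periods of $B$. Set $\tau_0=0$, and $\tau_i=T+1$ for $i>N$. All intervals below are restricted to $\{1,\dots,T\}$. For $i=0,\dots,T$, define
$$W_i:=\min\Big\{K,\ \sum_{j\in(\tau_i,\tau_{i+1}]}b_j(B_{\tau_i})\Big\},\qquad W:=\sum_iW_i,$$
where $W_i=0$ if $\tau_i\ge T$.

**Lemma 5.1** $E[\mathcal C(B)]\le3E[W]$.

**Proof:** By Rule 1, $W_i=K$ for $i<N$, so the fixed costs total $KN\le W$. Ordering periods have no backlog, so Rule 1 also bounds the backlogging cost over $(\tau_i,\tau_{i+1}]$ by $W_i$. Finally, $E[H_t(B)\mid\mathcal F_t]$ is at most $K$ in ordering periods and is zero otherwise. By (2), the expected holding cost is at most $KE[N]\le E[W]$. ■

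**Lemma 5.2** $E[W]\le E[\mathcal C(P)]$ *for every policy $P$.*

**Proof:** Let $V_i$ be the fixed and backlogging costs of $P$ over $(\tau_i,\tau_{i+1}]$, plus $\sum_{j\in[\tau_i,\tau_{i+1})}g_j(P_j)$. Then $\mathcal C(P)=\sum_iV_i$, and it suffices to prove $E[V_i]\ge E[W_i]$. If $\tau_i\ge T$, then $V_i\ge0=W_i$. So consider the event $\tau_i=t$, where $t<T$.

Suppose that $P_t\le B_t$, which is always the case for $t=0$. Either $P$ pays $K$ for an order in $(t,\tau_{i+1}]$, or it pays at least $b_j(B_t)$ in every period $j$ of that interval. In both cases $V_i\ge W_i$.

Suppose that $P_t>B_t$. Then $P_j\ge B_t+\delta$ for all $j\ge t$, so
$$V_i\ge\sum_{j\in[t,\tau_{i+1})}g_j(B_t+\delta)=\sum_{j=t}^Tg_j(B_t+\delta).$$
The equality follows from (6) applied to the next order, if there is one. By (6) and (5) applied to the order in period $t$, the last sum has conditional expectation $l_t(B_t+\delta)\ge K$ given $\mathcal F_t$. The event $\{\tau_i=t,\ P_t>B_t\}$ belongs to $\mathcal F_t$, and $W_i\le K$. Hence the expectation of $V_i$ on this event is at least that of $W_i$. Summing over the events completes the proof. ■

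The two lemmas give Theorem 6.3 of [5].

**Theorem 5.3** *In the setting of this section, with fractional or integer orders, the triple-balancing policy satisfies $E[\mathcal C(B)]\le3E[\mathcal C(P)]$ for every policy $P$.*

## 6 Conclusions

The factor 2 for dual-balancing follows from applying one telescoping identity twice: to the policy itself, and to its minimum with a competitor. The proof uses only the monotonicity of the costs and the balance condition (3). It therefore holds unchanged for nonlinear monotone functions $g_t$ and $b_t$, provided the orders can be chosen to satisfy (3).

The argument relies on the inventory in each period being determined by the demands and a single cumulative supply level. This fails for lost sales and for perishable goods. It would be interesting to find a substitute for the pointwise minimum in those models.
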